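# A Precision Threshold for Full-Batch Learning: Doubly Exponential Sample Complexity on Fixed-Point and Floating-Point Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well convex, Lipschitz, and smooth losses can be learned when gradients are evaluated only at machine-representable parameters. Let $\delta$ be the resolution of the number format: $\Delta\sqrt d$ for a fixed-point grid of spacing $\Delta$, and $2^{-p}$ for floating-point numbers with $p$-bit significands. In dimension $\tilde\Omega(n^2/\delta^2)$, we prove that the minimax excess risk of full-batch first-order methods with $n$ samples is
$$\Theta\Big(n^{-1/2}+\min\big\{\delta,\ (\log\log n)^{-2}\big\}\Big)$$
whenever $\log_2\log_2 n\le\delta^{-2/3}$. The lower bound allows every rounding rule and exact master weights, and the number of gradient evaluations affects the required dimension only logarithmically. Hence the sample complexity of accuracy $\varepsilon$ jumps from $\Theta(\varepsilon^{-2})$ to $\exp\exp\Theta(\varepsilon^{-1/2})$ when $\varepsilon$ falls below a constant multiple of $\delta$. In contrast, mini-batch SGD on the same format needs only $O(\varepsilon^{-2})$ samples down to $\varepsilon\asymp\delta^2$. Full-batch learning therefore needs twice as many bits as SGD to attain the optimal statistical rate. The same construction gives the tight generalization error $\Theta(T/n+T\delta^2)$ of $T$-step gradient descent with stochastic rounding over a wide range of $T$.

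## 1 Introduction

The generalization theory of gradient methods is most complete for convex, Lipschitz, and smooth losses. In exact arithmetic, $T$ steps of gradient descent (GD) on $n$ samples have generalization error $O(T/n)$ (Hardt et al., 2016; Chen et al., 2018). Stopping at $T\asymp\sqrt n$ gives the optimal excess risk $O(n^{-1/2})$ in every dimension. Stochastic gradient descent (SGD) attains the same rate.

Implementations, however, evaluate gradients at fixed-point or floating-point parameters. Shin and Park (2026) showed that this matters: deterministic rounding destroys the uniform stability of GD, and stochastic rounding makes its generalization error depend on the dimension. Their results concern four specific update rules on a fixed-point grid. For stochastic rounding, their generalization lower bound covers one step, and they leave floating-point formats and high-precision master weights open. A more basic question also remains. *Can a better algorithm repair the loss of generalization, or is it a cost of finite precision itself?*

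Answering this requires a lower bound for a whole class of algorithms. The closest such result is due to Amir et al. (2021). They introduced the full-batch oracle model and showed that accuracy $\varepsilon$ requires $\Omega(\varepsilon^{-4})$ queries on *non-smooth* losses. That obstruction concerns running time, since $O(\varepsilon^{-2})$ samples suffice with enough queries, and it disappears for smooth losses. The overfitting results for GD of Schliserman et al. (2024) and Livni (2024) also use non-smooth losses. Other models of discreteness have been studied as well. Abbe et al. (2021) limit the precision of gradient *values* for non-convex models, and Cheng et al. (2026) impose integer constraints on learners that see individual samples.

### 1.1 Our contributions

We show that the cost is unavoidable for all full-batch methods, and we determine its size. Below, $\delta$ is the resolution of the format and $\ell=\log_2\log_2n$ (see also Table 1).

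- We first prove that in high dimension, every full-batch method has worst-case excess risk $\Omega(n^{-1/2}+\min\{\delta,\ell^{-2}\})$ (Theorem 1). The bound covers both fixed-point and floating-point parameters, and it is tight for $\ell\le\delta^{-2/3}$ (Theorem 2).
- On the other hand, mini-batch SGD with stochastic rounding attains $O(n^{-1/2}+\delta^2)$ (Theorem 3). For accuracies between $\delta^2$ and $\delta$, this separates a polynomial sample complexity from a doubly exponential one.
- We show that the quadratic dependence of the dimension on $n$ in Theorem 1 is necessary (Theorem 4).
- We next prove a trade-off: for each $\alpha$ in a wide range, a full-batch method that guarantees training error $O(\alpha)$ can be forced to have generalization gap $\Omega(\delta^2/\alpha)$ (Theorem 5). This yields the tight generalization error of GD with stochastic rounding (Theorem 6).

**Table 1.** Worst-case generalization error $\varepsilon_g$ and excess risk $\varepsilon_e$ for convex, 1-Lipschitz, and 1-smooth losses in high dimension.

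| Algorithm | Reference | Bound |
|---|---|---|
| GD, exact arithmetic | Hardt et al. (2016); Chen et al. (2018) | $\varepsilon_g\lesssim T/n$ |
| SR-GD | Shin and Park (2026) | $\varepsilon_g\lesssim T/n+\sqrt{T\delta}$ |
| SR-GD | Theorem 6 | $\varepsilon_g\asymp T/n+T\delta^2$ ⁽¹⁾ |
| Best full-batch method | Theorems 1 and 2 | $\varepsilon_e\asymp n^{-1/2}+\min\{\delta,\ell^{-2}\}$ ⁽²⁾ |
| Mini-batch SR-SGD | Theorem 3 | $\varepsilon_e\lesssim n^{-1/2}+\delta^2$ |

⁽¹⁾ The lower bound requires $C\ell^2\le T\le 1/(\delta^2\log(1/\delta))$. ⁽²⁾ Requires $\ell\le\delta^{-2/3}$.

## 2 Preliminaries

### 2.1 Notations and problem setup

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the unit ball of $\mathbb R^d$, and $\Pi$ for the projection onto $\mathbb B$. The letters $c,C$ denote positive universal constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. Throughout, $n\ge16$, $\ell=\log_2\log_2n$, and $\delta\in(0,1/2]$.

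A *problem* consists of a distribution $\mathcal D$ on a sample space $\mathcal Z$ and a loss $f:\mathbb R^d\times\mathcal Z\to\mathbb R$ such that every $f(\cdot;z)$ is convex, 1-Lipschitz, and 1-smooth. For $S=(z_1,\dots,z_n)\sim\mathcal D^n$, let $F=\mathbb E_{z\sim\mathcal D}f(\cdot;z)$ and $F_S=\frac1n\sum_if(\cdot;z_i)$. The *generalization error* and the *excess risk* of an output $\hat w$ are
$$\varepsilon_g=\big|\mathbb E[F(\hat w)-F_S(\hat w)]\big|,\qquad \varepsilon_e=\mathbb E F(\hat w)-\min_{\mathbb B}F .$$

### 2.2 Number formats

**Definition 1.** A set $\mathbb F\subset\mathbb R$ is *$\delta$-separated* if all distinct $a,b\in\mathbb F$ satisfy
$$|a-b|\ge\delta\min\big\{\max(|a|,|b|),\,d^{-1/2}\big\}.$$
It has *resolution $\delta$* if, in addition, it is closed and every $x\in[-1,1]$ lies in an interval $[a,b]$ with $a,b\in\mathbb F$ and $b-a\le2\delta\max\{|x|,d^{-1/2}\}$.

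The grid $\Delta\mathbb Z$ has resolution $\Delta\sqrt d$. Binary floating-point numbers with $p$-bit significands and gradual underflow have resolution $2^{-p}$, provided that their normal range contains $[d^{-1/2},1]$.

Stochastic rounding, denoted by $\mathsf{SR}$, independently moves each coordinate to one of its two neighbors in $\mathbb F$ so that $\mathbb E\,\mathsf{SR}(x)=x$. For $x\in\mathbb B$, the squared gaps between these neighbors sum to at most $8\delta^2$. Hence
$$\mathbb E\|\mathsf{SR}(x)-x\|^2\le2\delta^2. \tag{1}$$
On a fixed-point grid, (1) holds for all $x\in\mathbb R^d$.

### 2.3 Full-batch methods and rounded gradient methods

**Definition 2.** A *full-batch method with $N$ queries* is a possibly randomized algorithm that adaptively chooses $N$ points $w\in\mathbb F^d$, receives the exact values of $F_S(w)$ and $\nabla F_S(w)$, and outputs any $\hat w\in\mathbb R^d$. It has no other access to $f$ or $S$.

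This is the model of Amir et al. (2021), with queries restricted to representable points. Internal computation is exact and unlimited. The model thus includes momentum, adaptive steps, regularization, added noise, error feedback, and training with real-valued master weights and quantized forward weights.

Most of our upper bounds use the iteration
$$w_0=0,\qquad w_{t+1}=\mathsf{SR}\big(\Pi(w_t-g_t/2)\big). \tag{2}$$
Unless stated otherwise, its output is a uniformly random element of $w_1,\dots,w_T$. *Projected SR-GD* takes $g_t=\nabla F_S(w_t)$. *Mini-batch SR-SGD* averages the gradients over a fresh batch of samples at each step.

### 2.4 Algorithmic stability

We always have $\varepsilon_e\le\varepsilon_g+\mathbb E[F_S(\hat w)-\min_{\mathbb B}F_S]$. If the outputs on any two datasets differing in one sample can be coupled at expected distance at most $\beta$, then $\varepsilon_g\le\beta$ (Bousquet and Elisseeff, 2002). The map $w\mapsto w-\nabla F_S(w)/2$ is non-expansive (Hardt et al., 2016).

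## 3 Excess risk of full-batch methods and SGD

Our lower bounds assume that, for a sufficiently large universal constant $C_0$,
$$d\ \ge\ C_0\,(n/\delta)^2(\log n)^{13}\log(nN/\delta). \tag{3}$$

**Theorem 1.** *Let $\mathbb F$ be $\delta$-separated, let $\ell\le1/\delta$, and assume (3). For every full-batch method with $N$ queries, there is a problem on which*
$$\varepsilon_e\gtrsim n^{-1/2}+\min\{\delta,\ell^{-2}\}.$$

Rounding costs only $O(\delta^2)$ in training error (see (14) below). Theorem 1 shows that it costs $\Omega(\delta)$ in test error until $n$ is doubly exponential in $\delta^{-1/2}$. Further computation does not help, because (3) allows $N$ to be exponential in $d$ for fixed $n$ and $\delta$.

The main idea is that a discrete parameter space lets a smooth loss amplify information about the sample. On $\Delta\mathbb Z^d$, we have $\|w-w'\|^2\ge\Delta\|w-w'\|_1$. Suppose that the correlations of two grid points with a normalized sign vector differ by $\theta$. Then the points are at distance at least $\sqrt{\delta\theta}$, whereas real vectors could be at distance $\theta$. A smooth function can therefore answer a query that carries a trace of the sample of size $\theta$ with a gradient that carries a trace of size about $\sqrt{\delta\theta}$. Starting from $\theta\approx1/n$, this recursion saturates after about $\ell$ rounds.

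We arrange these rounds in a chain of blocks, in the manner of Nesterov (2004), so that the descent direction of a block is visible only together with its trace. The method cannot subtract the trace, for the same reason as in fingerprinting arguments (Bun et al., 2014). In the last block, a penalty in the style of Feldman (2016) charges for the trace on unseen samples only. Contaminating a hidden direction is an idea of Amir et al. (2021). Encoding the sample in the iterate and then interpolating appears in Livni (2024), for non-smooth losses. The new step is the amplification, which lets the loss have constant smoothness. The proof is in Appendix A.2.

We next show that Theorem 1 is tight, including its iterated logarithm.

**Theorem 2.** *Let $\mathbb F$ have resolution $\delta$. The following hold for every problem and every $d$.*

1. *Projected SR-GD with $T=\lfloor\min\{\sqrt n,1/\delta\}\rfloor$ has $\varepsilon_e\lesssim n^{-1/2}+\delta$.*
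2. *Projected SR-GD with $T=\lfloor\ell/2\rfloor$ has $\varepsilon_e\lesssim\ell^{-1}+\delta^2$.*
3. *An accelerated full-batch method with $\lfloor\ell/2\rfloor$ queries has $\varepsilon_e\lesssim\ell^{-2}+\ell\delta^2$.*

For $\ell\le\delta^{-2/3}$ and $N\ge1/\delta$, parts 1 and 3 match Theorem 1 up to a universal constant. Parts 2 and 3 stop before the amplification can saturate. The proof is in Appendix B.1.

On the other hand, fresh batches remove the obstruction.

**Theorem 3.** *Let $\mathbb F$ have resolution $\delta$. For every problem and every $d$, mini-batch SR-SGD with $\lfloor\sqrt n\rfloor$ steps and batches of size $\lfloor\sqrt n\rfloor$ has $\varepsilon_e\lesssim n^{-1/2}+\delta^2$.*

Theorem 3 follows from the standard mini-batch analysis (Dekel et al., 2012); see Appendix B.2. Combining the three theorems gives the following dimension-free sample complexities for excess risk $\varepsilon$.

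| Accuracy | Best full-batch method | Mini-batch SR-SGD |
|---|---|---|
| $C\delta\le\varepsilon\le c$ | $\Theta(\varepsilon^{-2})$ | $O(\varepsilon^{-2})$ |
| $C\delta^{4/3}\le\varepsilon\le c\delta$ | $\exp\exp\Theta(\varepsilon^{-1/2})$ | $O(\varepsilon^{-2})$ |
| $C\delta^2\le\varepsilon\le c\delta$ | between $\exp\exp\Omega(\varepsilon^{-1/2})$ and $\exp\exp O(\varepsilon^{-1})$ | $O(\varepsilon^{-2})$ |

In floating-point arithmetic, a full-batch method needs $\frac12\log_2n-O(1)$ significand bits to attain the rate $n^{-1/2}$, and this many suffice. For SGD, $\frac14\log_2n$ bits suffice.

We lastly show that, for fixed $\delta$, the exponent of $n$ in (3) cannot be reduced.

**Theorem 4.** *Let $\mathbb F$ have resolution $\delta$. There is a full-batch method with $\lceil\delta^{-2}\rceil$ queries such that $\varepsilon_e\lesssim\delta^2+\sqrt d/(n\delta^2)$ on every problem.*

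The method hides the trace of each sample with Gaussian noise, as in private learning (Bassily et al., 2014). See Appendix B.2 for the proof.

## 4 Generalization error of full-batch methods and SR-GD

Theorem 1 is a consequence of the following trade-off, whose proof is in Appendix A.1.

**Theorem 5.** *Let $\mathbb F$ be $\delta$-separated, let $\delta^2\le\alpha\le2^{-19}\ell^{-2}$, and assume (3). For every full-batch method with $N$ queries, there is a problem on which, with probability at least $1-\delta^4$, at least one of the following holds:*

- **(U)** $F_S(\hat w)-\min_{\mathbb B}F_S\ge c\alpha$ *and* $F(\hat w)-\min_{\mathbb B}F\ge c\alpha$;
- **(O)** $F(\hat w)-F_S(\hat w)\ge c\delta^2/\alpha$ *and* $F(\hat w)-\min_{\mathbb B}F\ge c\delta^2/\alpha-\alpha$.

The method thus either underfits or overfits, and the two costs balance at $\alpha\asymp\delta$. At $\alpha=\delta^2$, a training error below $c\delta^2$ forces a constant generalization gap.

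We apply Theorem 5 to SR-GD as defined by Shin and Park (2026). Here $\mathbb F=\Delta\mathbb Z$, $w_0=0$, $w_{t+1}=w_t-\mathsf{SR}(\eta\nabla F_S(w_t))$, and the output is $w_T$.

**Theorem 6.** *Let $\eta=1/2$ and $\delta=\Delta\sqrt d$. On every problem, SR-GD satisfies $\varepsilon_g\le11T/n+2T\delta^2$. Conversely, suppose that (3) holds with $N=T$ and that $C\ell^2\le T\le1/(\delta^2\log(1/\delta))$. Then there is a problem on which*
$$\varepsilon_g\gtrsim T/n+T\delta^2 .$$

In this range, stochastic rounding replaces the sample size $n$ by $\min\{n,\delta^{-2}\}$ in the classical bound $T/n$. The proof is in Appendix B.3.

## 5 Discussions

**Limitations.** Our lower bounds are worst-case statements. The losses are built by interpolation, the dimension is large, and the constants are not optimized. For $\ell>\delta^{-2/3}$, our upper and lower bounds no longer match, although both correspond to doubly exponential sample complexity.

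**Extension to other formats.** The lower bounds use only $\delta$-separation. They therefore allow an unbounded exponent range, and they cover block formats whose scale factors are powers of two. They do not cover grids that are shifted or rescaled by arbitrary real numbers during training.

**Extension to a few batches.** Theorem 1 concerns one batch, while Theorem 3 uses $\sqrt n$ batches. The optimal risk with $k$ fixed batches remains open.

## 6 Conclusion

We characterized the statistical cost of evaluating full-batch gradients at representable parameters. Accuracies above the resolution $\delta$ need no more samples than in exact arithmetic. Accuracies below it need doubly exponentially many samples, whatever the rounding rule or optimizer, while SGD remains sample-efficient down to $\delta^2$. The precision needed to generalize is therefore higher than the precision needed to optimize, and it depends on how the data are accessed.

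## A Proofs for general full-batch methods

For $s>0$, let $\psi_s(t)$ equal $0$ for $t\le0$, $t^2/(2s)$ for $0\le t\le s$, and $t-s/2$ for $t\ge s$. This function is convex and 1-Lipschitz, and $t-s/2\le\psi_s(t)\le\max\{t,0\}$. The smoothed maximum $(a,b)\mapsto b+\psi_s(a-b)$ is convex and nondecreasing in both arguments.

### A.1 Proof of Theorem 5

We construct a convex loss that is $O(1)$-Lipschitz and $O(1)$-smooth. Dividing it by a universal constant gives a problem in the sense of Section 2.1. We regard the corresponding scaling of oracle answers as part of the method.

The construction uses a sufficiently small universal constant $\lambda>0$. Constants written as $C$ or hidden in $\lesssim$ in this subsection do not depend on $\lambda$. The constant $C_0$ in (3) is chosen after $\lambda$.

**Parameters.** Let $\mathcal D$ be uniform on a set $\mathcal Z$ of size $\lceil n^2/\delta^4\rceil$, and let $\mathcal S$ be the family of its $n$-element subsets. With probability at least $1-\delta^4/2$, the samples are distinct. Conditioned on this event, they form a uniformly random element of $\mathcal S$.

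Let $m=\lceil\ell\rceil\ge2$ and $\rho=\delta/\sqrt\alpha\in[\delta,1]$. Note that $\alpha\le2^{-21}$ and $\alpha m^2\le2^{-17}$. Choose disjoint blocks of coordinates $J_0,\dots,J_m$ of sizes $d_j=\lfloor2^{-j-1}d\rfloor$. Set
$$\gamma_1=2^{-7},\qquad \gamma_j=2^{-18-j}\ \ (j\ge2),\qquad \kappa_j=\gamma_{j+1}/64\ \ (j\ge0),$$
$$a_0=1,\qquad s_j=2^{-17}(2^{-j}+1/m),\qquad a_j=\sqrt{\alpha/s_j}\qquad(1\le j\le m).$$
For $0\le j\le m$, let
$$\bar\theta_j=\lambda\rho\,32^{-j}\,n^{-2^{j-m}},\qquad K_j=\lceil\bar\theta_j^{-2}\rceil,\qquad\theta_j=K_j^{-1/2}\in[\bar\theta_j/2,\bar\theta_j].$$
Put $n_j=1$ for $j<m$ and $n_m=n$. Since $2^m\ge\log_2n$, direct substitution gives, for $j\ge1$,
$$\frac{\lambda\rho}4\le\theta_0\le\lambda\rho,\qquad\theta_j\le\frac{\theta_{j-1}}{16},\qquad n_j\theta_j^2\le\theta_{j-1}^2\le2^{11}\lambda\rho\,32^{-j}\theta_j. \tag{4}$$
We also have
$$n\theta_m\le1,\qquad n\theta_m^2\le2^{-20}\theta_0^2,\qquad\alpha/a_m\le2^{-19},\qquad\sum_{j=1}^m\theta_{j-1}/\gamma_j\lesssim\theta_0. \tag{5}$$

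Let $\bar w=(1,\dots,1)/(2\sqrt d)$ and $r(w)=\|w-\bar w\|$. Let $\chi_j(x)=\operatorname{sign}(x)\max\{|x|-\kappa_j/\sqrt d,0\}$, applied coordinate-wise. Define
$$Y_j(w)=\frac{(w-\bar w)_{J_j}}{a_j},\qquad\tilde Y_j(w)=\frac{(\chi_j(w)-\chi_j(\bar w))_{J_j}}{a_j},\qquad X_j=(Y_j,Y_{j-1}).$$
The map $\tilde Y_j$ ignores changes near zero, where floating-point numbers are closely spaced.

**The random frame.** A *sign vector* of block $j$ is a uniformly random element of $\{\pm d_j^{-1/2}\}^{J_j}$. All sign vectors below are independent. Let $v_j$ be $\theta_j$ times a sum of $K_j-n_j$ sign vectors.

Each block also has sign vectors that we call *tags*. For $j<m$, there is a tag $\xi_j^S$ for each $S\in\mathcal S$, and $S$ *owns* only this tag. In block $m$, there is a tag $\xi^z$ for each $z\in\mathcal Z$, and $S$ owns those with $z\in S$. Define
$$u_j^S=v_j+\theta_j\sum_{\xi\text{ in block }j\text{ owned by }S}\xi,\qquad U^S=(u_0^S,\dots,u_m^S),\qquad u^z=v_m+n\theta_m\xi^z .$$
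Then $u_m^S=\frac1n\sum_{z\in S}u^z$. We call the collection of all these vectors the *frame*. It is *good* if

- $3/4\le\|v_j\|\le5/4$ for all $j$;
- $|\langle\xi^z,\xi^{z'}\rangle|\le1/n$ for all $z\ne z'$;
- $|\langle\xi_0^S,v_0\rangle|\le\kappa_0\theta_0\|v_0\|$ for all $S$.

A good frame satisfies
$$\|u_j^S-v_j\|\le\theta_j\sqrt{2n_j},\qquad1/2\le\|u_j^S\|\le2,\qquad\|u^z\|\le3. \tag{6}$$

We call $w\in\mathbb R^d$ *$S$-typical* if, for every $j$, every tag $\xi$ of block $j$, and both $y\in\{Y_j(w),\tilde Y_j(w)\}$,
$$\Big|\langle\xi,y\rangle-\theta_j\,\mathbb 1[S\text{ owns }\xi]\,\langle u_j^S,y\rangle\Big|\le\kappa_j\theta_j\|y\|. \tag{7}$$
For a good frame, (7) gives $|\langle\xi,y\rangle|\le3\theta_j\|y\|$. Hence every $S$-typical $w$ and every $S'\in\mathcal S$ satisfy
$$|\langle u_j^S-u_j^{S'},Y_j(w)\rangle|\le6n_j\theta_j^2\|Y_j(w)\|. \tag{8}$$

The first lemma says that knowing $U^S$ is not enough to produce an atypical point. Its proof is in Appendix A.1.1.

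**Lemma 1.** *The frame is good with probability at least $1/2$. Moreover, fix $S\in\mathcal S$, and consider $N+1$ points that are functions of $U^S$ and of randomness independent of the frame. With probability at least $1-\delta^4/4$, all of them are $S$-typical.*

**The chain.** For $1\le j\le m$, we define the $j$-th *link* on $\mathbb R^{J_j}\times\mathbb R^{J_{j-1}}$ by
$$h_j^S(X)=\psi_{s_j}\big(\langle p_j^S,X\rangle-q_j(X)\big)+2q_j(X),\qquad q_j(X)=\gamma_j(1+\|X\|^2),$$
where $p_1^S=(u_1^S,-\frac{\gamma_1}2u_0^S)$ and $p_j^S=(u_j^S,-u_{j-1}^S)$ for $j\ge2$.

These links depend on $S$, which a loss function may not do. The key lemma replaces them with a single function. Its proof is in Appendix A.1.2.

**Lemma 2.** *Fix a good frame and $1\le j\le m$. Each $h_j^S$ is nonnegative, convex, and $O(1/s_j)$-smooth. There is a function $g_j$ with the same three properties such that, for every $S\in\mathcal S$:*

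1. *$|g_j-h_j^S|\lesssim\theta_{j-1}/\gamma_j$ everywhere;*
2. *$g_j$ and $h_j^S$ have the same value and gradient at $X_j(w)$ for every $S$-typical $w\in\mathbb F^d$.*

**The loss.** For a good frame, define
$$A=\alpha\sum_{j=1}^mg_j\circ X_j,\qquad A^S=\alpha\sum_{j=1}^mh_j^S\circ X_j,\qquad P_z=\tfrac12\operatorname{dist}(Y_0,Q_z)^2,$$
where
$$Q_z=\{y:\langle\xi_0^{S'},y\rangle\le2\kappa_0\theta_0\text{ for all }S'\in\mathcal S\text{ with }z\notin S'\}.$$

The $j$-th summand of $A$ or $A^S$ has smoothness $O\big(\alpha/(s_j\min\{a_j,a_{j-1}\}^2)\big)$. This is $O(1)$, because $s_{j-1}\le2s_j$ for $j\ge2$ and $\alpha\le s_1$. Summands whose indices have the same parity use disjoint coordinates. Therefore every $\varphi\in\{A,A^S,A+P_z\}$ is convex and $M$-smooth for a universal $M\ge2$. Since $\varphi\ge0$, we have $\|\nabla\varphi\|^2\le2M\varphi$. Together with $\varphi(\bar w)\le1$, this gives $\varphi\le M(1+r^2)$.

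To handle distant queries, let $W=2M(r^2-1)$ for $r\le2$ and $W=2M(4r-5)$ for $r>2$. Define
$$\mathsf W[\varphi]=\begin{cases}W+\psi_1(\varphi-W)+\frac12,&r\le2,\\ W+\frac12,&r>2.\end{cases}$$
The two formulas agree for $\sqrt3\le r\le2$, where $\varphi\le W$. Hence $\mathsf W[\varphi]$ is convex, $O(1)$-Lipschitz, and $O(1)$-smooth on $\mathbb R^d$. It equals $\varphi$ for $r\le1/2$ and is at least $\varphi$ for $r\le2$. Our loss is
$$f(w;z)=-\alpha\langle u^z,Y_m(w)\rangle+\mathsf W[A+P_z](w).$$

The next lemma describes its risks. Its proof is in Appendix A.1.4.

**Lemma 3.** *Fix a good frame. Then $F\ge0$ and $\min_{\mathbb B}F\le\alpha$. For every $z$, we have $f(\bar w;z)\in[0,1]$, and $f(w;z)\ge10$ whenever $r(w)>2$. If $S\in\mathcal S$ and $w\in\mathbb R^d$ is $S$-typical, then $F(w)-F_S(w)\ge-2^{-36}\theta_0^2r(w)$, and at least one of the following holds:*

- **(U′)** *both $F_S(w)-\min_{\mathbb B}F_S$ and $F(w)-\min_{\mathbb B}F$ are at least $2^{-17}\alpha$;*
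- **(O′)** *$F(w)-F_S(w)\ge2^{-22}\theta_0^2$ and $F(w)-\min_{\mathbb B}F\ge2^{-22}\theta_0^2-\alpha$.*

**Simulating the method.** Consider the *ideal run*, in which queries are answered using
$$\tilde F^S=-\alpha\langle u_m^S,Y_m\rangle+\mathsf W[A^S].$$
We define its answers by these formulas for every frame, good or not. They depend on the frame only through $U^S$. By Lemma 1, the queries and the output of the ideal run are all $S$-typical, except with probability $\delta^4/4$.

Average over a uniform $S\in\mathcal S$ and condition on the frame being good. It follows that some good frame has failure probability at most $\delta^4/2$ over $S$ and the randomness of the method. Fix this frame.

Let $w\in\mathbb F^d$ be $S$-typical. By Lemma 2, $A$ and $A^S$ have the same value and gradient at $w$. If $r(w)\le2$ and $z\in S$, then $Y_0(w)\in Q_z$ by (7), because every $S'$ with $z\notin S'$ differs from $S$. Thus $P_z$ and its gradient vanish at $w$. If $r(w)>2$, then $P_z$ does not enter the loss. In both cases, $F_S$ and $\tilde F^S$ give the same answer.

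By induction on the queries, the real run equals the ideal run whenever all ideal queries are typical. Hence, with probability at least $1-\delta^4$, the samples are distinct and $\hat w$ is $S$-typical. Lemma 3 and the bound $\theta_0^2\ge\lambda^2\delta^2/(16\alpha)$ complete the proof. ∎

#### A.1.1 Proof of Lemma 1

Condition on $U^S$ and on the independent randomness. The coordinates of any tag $\xi$ of block $j$ remain independent, because the conditioning acts separately on each coordinate. If $S$ does not own $\xi$, its conditional mean is zero. Otherwise, $\xi$ is one of $K_j$ exchangeable summands of $u_j^S/\theta_j$, so its conditional mean is $u_j^S/(K_j\theta_j)=\theta_ju_j^S$.

By Hoeffding's inequality, each instance of (7) fails with probability at most $2\exp(-\kappa_j^2\theta_j^2d_j/2)$. Moreover,
$$\kappa_j^2\theta_j^2d_j\gtrsim\lambda^2\delta^2\,2^{-13j}\,n^{-2^{j+1-m}}d .$$
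By (3) and $2^m\le2\log_2n$, this quantity is $\gtrsim\lambda^2C_0\log(nN/\delta)$ for $j=m$, and $\gtrsim\lambda^2C_0\,n\log(nN/\delta)$ for $j<m$. The logarithm of the number of tags is $O(\log(n/\delta))$ in the first case and $O(n\log(n/\delta))$ in the second. A union bound proves the claim about typicality when $C_0$ is large.

The same estimate, conditioned on $v_0$, handles the third condition of goodness. The second condition fails with probability at most $2|\mathcal Z|^2\exp(-d_m/(2n^2))$. For the first, $\|v_j\|^2$ has mean $1-n_j\theta_j^2\in[1-\lambda^2,1]$ and variance at most $3/d_j$. By Chebyshev's inequality, it fails with total probability $O(2^m/d)$. These probabilities sum to at most $1/2$. ∎

#### A.1.2 Proof of Lemma 2

We omit the index $j$ from $h,p,q,\gamma,s$, and we write $\theta=\theta_{j-1}$. Call $X$ *active for $S$* if $\langle p^S,X\rangle>q(X)$. Since $\|p^S\|\le3$, every active point satisfies $\|X\|\le3/\gamma$ and $\|\nabla q(X)\|\le6$.

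We have $h^S\ge2q$, and $h^S-q$ is convex because it is a smoothed maximum of convex functions. Along any line, $h^S$ is continuously differentiable and piecewise polynomial. As $\psi_s''$ contributes only at active points, its second derivative in a unit direction is at most $81/s+4\gamma$. This proves the claims about $h^S$.

By (4) and (6), $\|p^S-p^{S'}\|\lesssim\theta$. Both $h^S$ and $h^{S'}$ equal $2q$ outside the ball of radius $3/\gamma$. Hence
$$|h^S-h^{S'}|\lesssim\theta/\gamma\quad\text{everywhere}. \tag{9}$$

The number format enters only through the following lemma, whose proof is in Appendix A.1.3.

**Lemma 4.** *Fix a good frame and $S\ne S'$. Let $w\in\mathbb F^d$ be $S$-typical and let $w'\in\mathbb F^d$ be $S'$-typical. If $X_j(w)$ is active for $S$, then $\|X_j(w)-X_j(w')\|^2\gtrsim8^{-j}\rho\,\theta_j$.*

Let $e=C_1\theta^2/\gamma$, where $C_1$ is a large universal constant. Let $G$ be the pointwise infimum of the functions
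$$h^{S'}+e\qquad\text{and}\qquad h^{S'}+\frac\gamma2\|\cdot-X_j(w')\|^2, \tag{10}$$
over all $S'\in\mathcal S$ and all $S'$-typical $w'\in\mathbb F^d$. Let $g_j$ be the convex envelope of $G$. It is nonnegative because $G\ge0$.

We use Theorem 2.3 of Azagra et al. (2017): *if a real-valued function $G$ has a lower semicontinuous convex minorant and satisfies $G(x+y)+G(x-y)-2G(x)\le L\|y\|^2$ for all $x,y$, then its convex envelope is $L$-smooth.* Every function in (10) satisfies this inequality with $L=O(1/s)$. The inequality passes to their infimum, by choosing a function that nearly attains it at $x$. Hence $g_j$ is $O(1/s)$-smooth.

By (9), $h^S-C\theta/\gamma$ is a convex minorant of $G$, and by definition $G\le h^S+e$. This proves part 1.

For part 2, let $w\in\mathbb F^d$ be $S$-typical, let $X=X_j(w)$, and let $\Lambda$ be the tangent plane of $h^S$ at $X$. It suffices to show that $\Lambda$ lies below every function in (10). Indeed, we then have $\Lambda\le g_j$ and $g_j(X)\le G(X)\le\Lambda(X)$, which determine the value and the gradient of $g_j$ at $X$.

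The claim is clear for $S'=S$. If $X$ is not active for $S$, then $\Lambda$ is tangent to $2q$, so $\Lambda\le2q\le h^{S'}$. It remains to consider an active $X$ and $S'\ne S$. By (4) and (8),
$$|\langle p^S-p^{S'},X\rangle|\lesssim\theta^2\|X\|\lesssim\theta^2/\gamma .$$
Since $\psi_s$ is 1-Lipschitz and $h^S-q$ is convex, every $V$ satisfies
$$
\begin{aligned}
h^{S'}(V)&\ge h^S(V)-|\langle p^S-p^{S'},V\rangle|\\
&\ge\Lambda(V)+\gamma\|V-X\|^2-C\theta^2/\gamma-C\theta\|V-X\|\\
&\ge\Lambda(V)+\frac\gamma2\|V-X\|^2-e,
\end{aligned}
$$
where the last step fixes $C_1$. In particular, $h^{S'}+e\ge\Lambda$. For $X'=X_j(w')$, we further obtain
$$h^{S'}(V)+\frac\gamma2\|V-X'\|^2\ge\Lambda(V)+\frac\gamma4\|X-X'\|^2-e .$$
Lemma 4 gives $\gamma\|X-X'\|^2\gtrsim16^{-j}\rho\theta_j$, whereas (4) gives $e\lesssim\lambda\,16^{-j}\rho\theta_j$. For small $\lambda$, the right-hand side is therefore at least $\Lambda(V)$. ∎

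#### A.1.3 Proof of Lemma 4

We write $Y_i,\tilde Y_i$ for the values at $w$ and $Y_i',\tilde Y_i'$ for the values at $w'$. We first record two properties of $\tilde Y_i$.

The function $x-\chi_i(x)$ takes values in $[-\kappa_i/\sqrt d,\kappa_i/\sqrt d]$ and is constant for $x\ge\kappa_i/\sqrt d$. Every $x<\kappa_i/\sqrt d$ is at distance at least $1/(4\sqrt d)$ from $1/(2\sqrt d)$. Comparing coordinates gives, at every point,
$$\|\tilde Y_i-Y_i\|\le8\kappa_i\|Y_i\|. \tag{11}$$

Next, if $a,b\in\mathbb F$ and $\chi_i(a)\ne\chi_i(b)$, then $\max(|a|,|b|)>\kappa_i/\sqrt d$, so $|a-b|\ge\delta\kappa_i/\sqrt d$. Since $\chi_i$ is 1-Lipschitz, all $a,b\in\mathbb F$ satisfy $|\chi_i(a)-\chi_i(b)|\le\sqrt d\,|a-b|^2/(\delta\kappa_i)$. Thus, for $i\ge1$ and every tag $\xi$ of block $i$,
$$|\langle\xi,\tilde Y_i-\tilde Y_i'\rangle|\le\sqrt{\frac d{d_i}}\,\frac{a_i}{\delta\kappa_i}\|Y_i-Y_i'\|^2\lesssim\frac{4^i}\rho\|Y_i-Y_i'\|^2. \tag{12}$$

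Now let $y_i=\langle u_i^S,Y_i\rangle$ and $q=q_j(X_j(w))$. We claim that $|y_i|\ge q/2$ for some $i\in\{j-1,j\}$ with $i\ge1$. For $j\ge2$, this follows from $y_j-y_{j-1}>q$. For $j=1$, it follows from $y_1-\gamma_1y_0/2>q$ and $\gamma_1|y_0|/2\le\gamma_1\|Y_0\|\le q/2$.

Fix this $i$, and let $b=|y_i|/\gamma_j$. Then $b\ge\max\{\|Y_i\|,1/2\}$. We may assume that $\|Y_i-Y_i'\|\le1/2$, as the lemma is immediate otherwise. By (11),
$$\|\tilde Y_i\|\le2b,\qquad\|\tilde Y_i'\|\le4b,\qquad|\langle u_i^S,\tilde Y_i\rangle|\ge(\gamma_j-16\kappa_i)b .$$
Choose a tag $\xi$ of block $i$ that is owned by $S$ but not by $S'$. Applying (7) at both points and using $\kappa_i\le\gamma_j/64$, we get
$$|\langle\xi,\tilde Y_i-\tilde Y_i'\rangle|\ge\theta_ib\,(\gamma_j-22\kappa_i)\ge\theta_j\gamma_j/4 .$$
Combining this with (12) and $\gamma_j\gtrsim2^{-j}$ proves the lemma. ∎

#### A.1.4 Proof of Lemma 3

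We have $f(\bar w;z)=A(\bar w)\in[0,1]$. By (5) and (6), the linear term of $f$ is at least $-r$. Hence $f\ge4(4r-5)-r\ge10$ for $r>2$.

Fix $S\in\mathcal S$. Let $y_0=\langle u_0^S,Y_0\rangle$ and $H=-\langle u_m^S,Y_m\rangle+\sum_jh_j^S\circ X_j$. The vector $\bar u=\mathbb E_zu^z$ is the average of $u_m^{S'}$ over $S'\in\mathcal S$, so $\|\bar u-u_m^S\|\lesssim\theta_{m-1}$. By Lemma 2 and (5), $|A-A^S|\lesssim\alpha\theta_0$.

*A lower bound.* We have $h_j^S\ge\langle p_j^S,\cdot\rangle+q_j-s_j/2$ and $\sum_js_j/2\le2^{-17}$. The linear terms telescope, which gives
$$H\ge\gamma_1\big(1-y_0/2+\|Y_0\|^2\big)+\gamma_m\|Y_m\|^2-2^{-17}.$$
Moreover, $|\langle\bar u-u_m^S,Y_m\rangle|\le\gamma_m\|Y_m\|^2+C\theta_0$. Therefore, for both $u\in\{\bar u,u_m^S\}$,
$$-\langle u,Y_m\rangle+A/\alpha\ \ge\ \gamma_1\big(1-y_0/2+\|Y_0\|^2\big)-2^{-17}-C\theta_0\ \ge\ 0. \tag{13}$$
The last step uses $y_0\le2\|Y_0\|$ and small $\lambda$. Since $\mathsf W[A+P_z]\ge\mathsf W[A]\ge A$ for $r\le2$, we conclude that $F,F_S\ge0$ everywhere.

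*A comparator.* Consider the point with $Y_j=2^{-6}u_j^S/\|u_j^S\|^2$ for all $j$, whose remaining coordinates equal those of $\bar w$. It satisfies $\|Y_j\|\le2^{-5}$, and hence $r^2\le2^{-10}(1+2^{17}\alpha m^2)\le2^{-9}$.

At this point, $\langle p_j^S,X_j\rangle=0$ for $j\ge2$, so $h_j^S=2q_j\le4\gamma_j$. Also $\langle p_1^S,X_1\rangle=2^{-6}(1-2^{-8})\ge q_1$, so $h_1^S\le\langle p_1^S,X_1\rangle+q_1$. Thus
$$H\le-2^{-7}\gamma_1+\gamma_1(1+2^{-9})+2^{-17}=\gamma_1-5\cdot2^{-17}.$$
Let $w^\circ$ be obtained from this point by replacing $Y_0$ with $2^{-6}v_0/\|u_0^S\|^2$. This changes the point and $H$ by $O(\theta_0)$. In particular, $r(w^\circ)\le1/2$, so $w^\circ\in\mathbb B$. The third condition of goodness gives $P_z(w^\circ)=0$ for all $z$. Consequently,
$$F(w^\circ),\ F_S(w^\circ)\le\alpha\big(\gamma_1-5\cdot2^{-17}+C\theta_0\big)\le\alpha .$$

*Typical points.* Let $w$ be $S$-typical. By (5) and (8), the linear terms of $F(w)$ and $F_S(w)$ differ by at most $6n\theta_m^2(\alpha/a_m)r\le2^{-36}\theta_0^2r$. For $r>2$, the remaining terms are equal. For $r\le2$, (7) gives $P_z(w)=0$ for $z\in S$, while $P_z\ge0$ for all $z$. This proves $F(w)-F_S(w)\ge-2^{-36}\theta_0^2r$. We finish by distinguishing four cases.

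1. If $r>2$, both risks are at least 10, so (U′) holds.
2. If $r\le2$ and $A-W\le1/2$, then $\mathsf W[A]\ge A+1/8$. By (13), both risks are at least $1/8$, so (U′) holds.
3. If $r\le2$ and $y_0\le2^{-8}$, then (13) shows that both risks are at least $\alpha(\gamma_1-3\cdot2^{-17}-C\theta_0)$. Comparing with $w^\circ$ gives (U′) for small $\lambda$.
4. Otherwise, $r\le2$, $A-W>1/2$, and $y_0>2^{-8}$. Since $\kappa_0=2^{-13}$, (7) gives $\langle\xi_0^S,Y_0\rangle-2\kappa_0\theta_0\ge2^{-9}\theta_0$. Hence $P_z(w)\ge2^{-19}\theta_0^2$ for all $z\notin S$, which is at least half of $\mathcal Z$. As $\psi_1'(A-W)\ge1/2$, we have $\mathsf W[A+P_z]\ge\mathsf W[A]+P_z/2$. Therefore $F(w)-F_S(w)\ge(2^{-21}-2^{-35})\theta_0^2$. Together with $F_S\ge0$ and $F(w^\circ)\le\alpha$, this gives (O′). ∎

### A.2 Proof of Theorem 1

Let $c_2$ be a small universal constant. Set $\delta'=c_2\delta$ and $\alpha=c_2^2\min\{\delta,\ell^{-2}\}$. The set $\mathbb F$ is $\delta'$-separated, and (3) holds for $\delta'$ after enlarging $C_0$. Since $\ell\le1/\delta$, we have $\delta'^2\le\alpha\le2^{-19}\ell^{-2}$.

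Apply the construction of Appendix A.1 with $\delta'$ and $\alpha$. Because $\alpha\le c_2\delta'$, we have $\theta_0^2\ge\lambda^2\alpha/(16c_2^2)$. For small $c_2$, both (U′) and (O′) therefore give $F(\hat w)-\min_{\mathbb B}F\ge2^{-17}\alpha$. On the failure event, whose probability is at most $\delta'^4\le2^{-42}$, this difference is at least $-\alpha$ by Lemma 3. Hence $\varepsilon_e\gtrsim\min\{\delta,\ell^{-2}\}$.

The term $n^{-1/2}$ is classical. Let $x$ denote the first coordinate of $w$, and take $f(w;z)=\frac12zx+\frac12\psi_1(|x|-\frac12)$, where $z\in\{\pm1\}$ has mean $\mu=\pm1/(4\sqrt n)$. The function $F$ has a global minimizer in $\mathbb B$, and every point with $\mu x\ge0$ has excess risk at least $|\mu|/4$. By Pinsker's inequality, the two laws of $S$ are at total variation distance at most $1/2$. For one of the two signs, the output thus has $\mu x\ge0$ with probability at least $1/4$. Taking the worse of the two constructions completes the proof. ∎

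## B Proofs for SR-GD and SR-SGD

We use two estimates throughout this appendix.

**Optimization error.** Let $\Phi$ be convex and 1-smooth. Suppose that $g_t=\nabla\Phi(w_t)+\zeta_t$ in (2), where $\zeta_t$ has conditional mean zero and conditional second moment at most $\sigma^2$. Let $y=\Pi(w_t-g_t/2)$ and $u\in\mathbb B$. The projection satisfies
$$\langle g_t,y-u\rangle\le\|w_t-u\|^2-\|y-u\|^2-\|y-w_t\|^2 .$$
Convexity and smoothness give $\Phi(y)-\Phi(u)\le\langle\nabla\Phi(w_t),y-u\rangle+\frac12\|y-w_t\|^2$. Combining these with Young's inequality, we get
$$\Phi(y)-\Phi(u)\le\|w_t-u\|^2-\|y-u\|^2+\tfrac12\|\zeta_t\|^2-\langle\zeta_t,w_t-u\rangle .$$
By (1), rounding increases the expectations of $\Phi$ and $\|\cdot-u\|^2$ by at most $\delta^2$ and $2\delta^2$, respectively. Therefore
$$\mathbb E[\Phi(w_{t+1})-\Phi(u)]\le\mathbb E\|w_t-u\|^2-\mathbb E\|w_{t+1}-u\|^2+\sigma^2/2+3\delta^2. \tag{14}$$
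A uniformly random iterate thus has expected error at most $1/T+\sigma^2/2+3\delta^2$.

The algorithm of Theorem 6 has the same law as (2) without $\Pi$. For this algorithm, (14) holds for every $u\in\mathbb R^d$ that is determined by $S$ and $w_0,\dots,w_t$.

**Generalization error.** With or without projection, the $t$-th iterate of SR-GD satisfies
$$\big|\mathbb E[F(w_t)-F_S(w_t)]\big|\le11t/n+2t\delta^2. \tag{15}$$

To prove this, let $x$ be the $t$-th iterate of the same method without rounding. By non-expansiveness, replacing one sample moves $x$ by at most $\beta=t/n$. Non-expansiveness, unbiasedness, and (1) also give $\mathbb E\|w_t-x\|^2\le2t\delta^2$. Write $E=F-F_S$. As $F$ and $F_S$ are convex and 1-smooth,
$$|E(w_t)-E(x)|\le\|\nabla E(x)\|\,\|w_t-x\|+\tfrac12\|w_t-x\|^2\le\tfrac12\|\nabla E(x)\|^2+\|w_t-x\|^2 .$$

Let $\phi_i=\nabla f(x;z_i)-\nabla F(x)$, so that $\|\phi_i\|\le2$. For $i\ne k$, recompute $x$ with $z_i,z_k$ replaced by independent copies, while still evaluating the losses at $z_i,z_k$. This changes each of $\phi_i,\phi_k$ by at most $4\beta$ and makes their expected inner product zero. Hence $\mathbb E\langle\phi_i,\phi_k\rangle\le16\beta$, and $\mathbb E\|\nabla E(x)\|^2\le4/n+16\beta$. Together with $|\mathbb E\,E(x)|\le\beta$, this proves (15).

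### B.1 Proof of Theorem 2

*Part 1.* By (14) and (15), $\varepsilon_e\lesssim1/T+T/n+T\delta^2$. The choice of $T$ gives the claim.

*Part 2.* We use the monotone coupling of Shin and Park (2026), in which two roundings share one uniform random variable per coordinate. Let $x,y\in\mathbb B$. By monotonicity, $|\mathsf{SR}(x)_i-\mathsf{SR}(y)_i|$ has mean $|x_i-y_i|$. It is at most $k_i$, defined as the sum of $|x_i-y_i|$ and the two local gaps of $\mathbb F$. Since $\|k\|\le2+2\sqrt8\,\delta\le9$,
$$\mathbb E\|\mathsf{SR}(x)-\mathsf{SR}(y)\|\le\Big(\sum_ik_i|x_i-y_i|\Big)^{1/2}\le3\sqrt{\|x-y\|}. \tag{16}$$

Couple two runs on datasets differing in one sample, and let $b_t=\mathbb E\|w_t-w_t'\|+1/n$. Non-expansiveness, (16), and Jensen's inequality give $b_{t+1}\le4\sqrt{b_t}$. Hence, for $t\le T=\lfloor\ell/2\rfloor$,
$$b_t\le16\,n^{-2^{-T}}\le16\cdot2^{-2^T}\lesssim T^{-2}.$$
Thus $\varepsilon_g\lesssim T^{-2}$, and (14) gives $\varepsilon_e\lesssim1/T+\delta^2$.

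*Part 3.* We use the accelerated scheme of Tseng (2008), and treat rounding as an inexact oracle in the sense of Devolder et al. (2014). Let $x_0=v_0=0$ and $\tau_t=2/(t+2)$. For $0\le t<T=\lfloor\ell/2\rfloor$, set
$$y_t=(1-\tau_t)x_t+\tau_tv_t,\qquad\tilde y_t=\mathsf{SR}(y_t),$$
$$v_{t+1}=\Pi\Big(v_t-\frac{\nabla F_S(\tilde y_t)}{2\tau_t}\Big),\qquad x_{t+1}=(1-\tau_t)x_t+\tau_tv_{t+1}.$$
The output is $x_T$.

The tangent plane $\Lambda_t$ of $F_S$ at $\tilde y_t$ satisfies
$$\Lambda_t(x)\le F_S(x)\le\Lambda_t(x)+\|x-y_t\|^2+\|y_t-\tilde y_t\|^2 .$$
Let $u$ minimize $F_S$ on $\mathbb B$. The definition of $v_{t+1}$ gives
$$\Lambda_t(v_{t+1})+\tau_t\|v_{t+1}-v_t\|^2\le\Lambda_t(u)+\tau_t\big(\|u-v_t\|^2-\|u-v_{t+1}\|^2\big).$$
Let $e_t=\mathbb E[F_S(x_t)-F_S(u)]\ge0$. Since $x_{t+1}-y_t=\tau_t(v_{t+1}-v_t)$, the two displays imply
$$e_{t+1}\le(1-\tau_t)e_t+\tau_t^2\,\mathbb E\big[\|u-v_t\|^2-\|u-v_{t+1}\|^2\big]+2\delta^2 .$$
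Divide by $\tau_t^2$ and telescope, using $\tau_0=1$ and $(1-\tau_t)/\tau_t^2\le1/\tau_{t-1}^2$. This yields $e_T\le4/T^2+2T\delta^2$.

For coupled runs, let $b_t=\mathbb E\max\{\|x_t-x_t'\|,\|v_t-v_t'\|\}+1/n\le3$. Since $1/(2\tau_t)\le T$, smoothness and (16) give
$$b_{t+1}\le b_t+T\big(3\sqrt{b_t}+2/n\big)\le7T\sqrt{b_t}.$$
Therefore $\varepsilon_g\le b_T\le49T^2\,2^{-2^T}\lesssim T^{-2}$, which completes the proof. ∎

### B.2 Proofs of Theorems 3 and 4

For Theorem 3, apply (14) with $\Phi=F$ and $\sigma^2=1/\lfloor\sqrt n\rfloor$.

For Theorem 4, run (2) for $T=\lceil\delta^{-2}\rceil$ steps with $g_t=\nabla F_S(w_t)+\zeta_t$, where the $\zeta_t\sim\mathcal N(0,\frac{\delta^2}dI)$ are independent. By (14), the training error is $O(\delta^2)$.

On datasets differing in one sample, the gradients at any point differ by at most $2/n$. By the chain rule, the relative entropy between the two laws of the run is at most $2Td/(n\delta)^2$. By Pinsker's inequality, the outputs are at total variation distance at most $\sqrt{Td}/(n\delta)$. All iterates have norm at most 3, so a maximal coupling gives $\varepsilon_g\lesssim\sqrt d/(n\delta^2)$. ∎

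### B.3 Proof of Theorem 6

The upper bound is (15). For the term $T/n$ in the lower bound, let $f(w;z)$ be $z$ times the first coordinate of $w$, with $z$ uniform on $\{\pm1\}$. Unbiasedness of $\mathsf{SR}$ gives $\varepsilon_g=T/(2n)$.

For the term $T\delta^2$, apply the construction of Appendix A.1 with $\alpha=K/T$, where $K$ is a large universal constant. The conditions on $\alpha$ hold if the constant in $T\ge C\ell^2$ is large relative to $K$. By Lemma 3, for every dataset, $F_S$ has a global minimizer $u$ with $r(u)\le2$, and hence $\|u\|\le3$.

We bound the error of the last iterate by the suffix argument of Shamir and Zhang (2013). Let $e_t=\mathbb E[F_S(w_t)-F_S(u)]$, and let $\bar e_k$ be the average of $e_{T-k+1},\dots,e_T$. Summing (14) gives $\bar e_T\le9/T+3\delta^2$. Summing it over the last $k$ steps with comparator $w_{T-k}$ gives $\bar e_k\le e_{T-k}+3\delta^2$. This implies $\bar e_k\le\bar e_{k+1}+3\delta^2/(k+1)$, and so
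$$e_T\le9/T+3\delta^2(1+\log T)\lesssim1/T .$$
For large $K$, Markov's inequality shows that (U′) has probability at most $1/4$. Thus, with probability at least $1/2$, $w_T$ is typical and satisfies (O′).

It remains to control the other outcomes. Summing (14) also gives $\mathbb E\|w_T-u\|^2\le9+3T\delta^2\le14$, so $\mathbb E\,r(w_T)^2\le36$. We always have $|F-F_S|\lesssim1+r$. By the Cauchy–Schwarz inequality, the failure event of probability $\delta^4$ contributes $O(\delta^2)$ to the expected gap. For the loss before normalization, Lemma 3 now gives
$$\mathbb E[F(w_T)-F_S(w_T)]\ge2^{-23}\theta_0^2-6\cdot2^{-36}\theta_0^2-O(\delta^2).$$
Since $\theta_0^2\ge\lambda^2T\delta^2/(16K)$ and $T$ exceeds a sufficiently large constant, the right-hand side is $\gtrsim T\delta^2$. Taking the worse of the two problems completes the proof. ∎
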